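# Network Independent Transients in Distributed Learning over Directed Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Push-Sum learning rule of Nedić, Olshevsky and Uribe resolves conflicting hypotheses at a network independent rate, after a transient whose known bounds grow with the number of agents. We determine when the transient is network independent too, for directed expanders of bounded degree and with the error averaged over the agents. On fixed graphs this happens exactly when the median of the cumulative Push-Sum weights diverges, uniformly over the networks. A similar criterion governs the time-averaged error on time-varying graphs.

Our main result is that the criterion applies to every algorithm. Take a family of fixed expanders, replace their nodes by communities whose exact wiring the agents do not know, and keep the resulting networks that are expanders. On these networks, either the Push-Sum rule has a network independent transient or no algorithm has one, even with identifiers, randomization and unlimited messages. Both cases occur. In particular, finding a majority of constant margin takes $\Omega(\log N)$ rounds in the worst case on bounded-degree directed expanders with $N$ agents, against $O(1)$ rounds on undirected ones.

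## I. Introduction

In distributed non-Bayesian learning, agents receive private observations, exchange beliefs with their neighbors, and try to select the hypothesis that fits the data of the whole group [2], [3]. Finite-time guarantees are known for fixed graphs [4] and for time-varying undirected graphs [5]. The problem is most delicate under *conflicting hypotheses* [5], where different agents' data favor different answers. Every agent must then be counted equally, whereas naive averaging favors central agents [6].

Nedić, Olshevsky and Uribe [1] removed this bias on time-varying directed graphs using the Push-Sum protocol [7]. Under their rule, wrong beliefs eventually decay at a rate that does not involve the network. The network remains in the transient. Their bound on it is proportional to $\delta^{-2}$, where $\delta$ is the infimum of the Push-Sum weights, and their general estimate for $n$ agents and connectivity period $B$ is $\delta\ge n^{-nB}$.

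We ask when the transient can be bounded independently of the network, including its size. Two restrictions come with this question. An agent whose surroundings disagree with the majority must wait for distant information, so we average the error over the agents. A large group that is nearly cut off must wait as well, so we consider expanders. Among undirected graphs of bounded degree, nothing more is needed. Among directed graphs we find one further obstruction.

Earlier results do not address this question. History trees compute exact averages on directed dynamic networks in time linear in $n$ [8]. The lower bound of Liang et al. [9] depends on the skewness of the equilibrium vector, but covers only linear-span methods that communicate through a given mixing matrix. Carpentiero et al. [10] bound all strategies, on one fixed network with well-specified models as time tends to infinity. The impossibility of averaging in [11] concerns anonymous agents that do not know their out-degrees. Closest in spirit is the work of Kanade et al. [12], who show that crawling a directed graph may fail to reveal its size even when it mixes rapidly.

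We make three contributions, all for expanders of bounded degree. First, we bound the error of the rule of [1] from above and below by a cumulative Push-Sum weight, with no dependence on $n$ or $\delta$. Second, we show that when this weight stays small on a fixed graph, there are community networks built on that graph in which communication is essentially useless for a long time, whatever the algorithm. Third, we deduce that on such community networks the rule of [1] has a network independent transient whenever any algorithm does.

Several tools are borrowed. The criterion is a finite analogue of the division into conservative and dissipative operators that underlies the Chacon–Ornstein theorem [13], and we use Hopf's maximal lemma with Garsia's proof [14]. Weighted quadratic potentials are standard in consensus [15]. Our community networks are graph fibrations [16], and the balance equations for class sizes are those of [8]. We perturb their solution by a nearly harmonic function, in the manner of a Doob transform.

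Section II states the problem and the results. Section III analyzes the Push-Sum rule, Section IV treats arbitrary algorithms, and Section V concludes.

*Notation:* Subscripts denote time and superscripts denote agents. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For a set $U$ of nodes, $\partial U$ is the number of edges from $U$ to its complement $U^c$, and $\langle U\rangle=\min(|U|,|U^c|)$. Constants hidden by $O(\cdot)$ in the proofs are absolute.

## II. Problem Statement and Main Results

There are $n\ge2$ agents. Agent $i$ observes variables $S_1^i,S_2^i,\dots$ with law $f^i$ on a finite alphabet, independently across agents and time. It holds likelihoods $l^i(\cdot|\theta)$ for $\theta$ in a finite set $\Theta$. The group seeks the set $\Theta^*$ of maximizers of the group confidence
$$\mathsf C(\theta)=-\sum_i D_{KL}\big(f^i\,\|\,l^i(\cdot|\theta)\big).$$
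We speak of an *$(m,\alpha,\gamma)$-model* if $|\Theta|=m$, if $l^i(s|\theta)\ge\alpha>0$ whenever $f^i(s)>0$, and if $\max\mathsf C-\mathsf C(\theta)\ge n\gamma>0$ for all $\theta\notin\Theta^*$. Put $\ell=\log(1/\alpha)$. The *error* of beliefs $\mu_k^i$ is
$$\varepsilon_k=\frac1n\sum_i\mathbb E\,\mu_k^i(\Theta\setminus\Theta^*).$$

The simplest conflict is a *voting model*. Here $\Theta=\{\theta_+,\theta_-\}$ and
$$l^i(s|\theta_\pm)=\tfrac12\pm\tfrac s4,\qquad s\in\{-1,1\}.\tag{1}$$
Each agent has a sign $\xi^i$, and $f^i=l^i(\cdot|\theta_{\xi^i})$. If the *margin* $\beta=|\frac1n\sum_i\xi^i|$ is positive, this is a $(2,1/4,\beta/2)$-model whose optimal hypothesis is that of the majority. Agents that follow their own signs have error $(1-\beta)/2$.

Communication graphs are directed, with a loop at every node and no parallel edges. A graph has *degree at most $d$* if its in-degrees and out-degrees, loops included, are at most $d$. For $0<\phi\le1$, it is a *$\phi$-expander* if $\partial U\ge\phi\langle U\rangle$ for every $U$. Thus every cut is wide in both directions. A sequence of graphs $(V,E_k)$ is *$(B,\phi)$-expanding* if the union of any $B$ consecutive graphs is a $\phi$-expander.

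### A. Belief Update Rule

Let $d_k^j$ be the out-degree of $j$ at time $k$. Set $[A_k]_{ij}=1/d_k^j$ if $(j,i)\in E_k$, and $[A_k]_{ij}=0$ otherwise. The rule of [1] starts from uniform beliefs and $y_0=\mathbf 1$, and sets
$$y_{k+1}=A_ky_k,\qquad \mu_{k+1}^i(\theta)\propto\Big(l^i(S_{k+1}^i|\theta)\prod_j\mu_k^j(\theta)^{[A_k]_{ij}y_k^j}\Big)^{1/y_{k+1}^i}.\tag{2}$$
The rule has a *network independent transient* on a family of fixed graphs if, for every $(m,\alpha,\gamma)$, we have $\varepsilon_k\to0$ uniformly over the family and over all $(m,\alpha,\gamma)$-models.

Define the *cumulative weights* $Y_k$ and their mean reciprocal by
$$Y_0=0,\qquad Y_{k+1}=A_kY_k+\mathbf 1,\qquad \sigma_k=\frac1n\sum_i\frac1{Y_k^i}\quad(k\ge1).$$
On a fixed graph $H$ we simply have $Y_k^i=\sum_{t<k}y_t^i$. In that case $K_k(H)$ denotes the median, that is, the $\lceil n/2\rceil$-th smallest entry of $Y_k$. The mean of $Y_k$ is always $k$. The median can nevertheless stay small for a long time, if the weight drains into ever smaller sets of agents.

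### B. General Algorithms and Community Networks

In a general *algorithm*, each agent has a unique identifier, random coins and unlimited memory, and knows its out-degree. In each round it broadcasts an arbitrary message to its out-neighbors, receives messages and an observation, and outputs a belief. Its guarantees must hold for every assignment of identifiers.

Agents who knew the whole graph could precompute balancing weights. We therefore let them know its community structure, but not its exact wiring. Let $H$ be a graph on $V$, and let $r_u$ be the number of out-neighbors of $u$ other than itself. A *blow-up* of $H$ is a graph whose agents form communities $V_v$, $v\in V$, of equal size, such that:

1. the links inside each community, loops aside, are two-way and form a 3-regular graph;
2. for $u\ne v$, each agent of $V_v$ has one in-neighbor in $V_u$ if $(u,v)$ is an edge of $H$, and none otherwise;
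3. each agent of $V_u$ has exactly $r_u$ out-neighbors outside $V_u$.

An algorithm on a blow-up may use $H$, the community size, and each agent's own community. An agent is not told to which communities its $r_u$ outside listeners belong.

### C. Main Results

**Theorem 1.** *Let the graphs have degree at most $d$, and let the agents use rule (2).*

*(a) On a $(B,\phi)$-expanding sequence, in every $(m,\alpha,\gamma)$-model and for every $T\ge1$,*
$$\frac1T\sum_{k=1}^T\varepsilon_k\le m\left(\frac{100\,\ell^2d^4B^4}{\phi^2\gamma^2}\,\bar\sigma_T+\sqrt{\frac{\bar\sigma_T}{\gamma}}\right),\qquad \bar\sigma_T=\frac1T\sum_{k=1}^T\sigma_k .$$

*(b) On a fixed $\phi$-expander, in every $(m,\alpha,\gamma)$-model and for every $k\ge1$,*
$$\varepsilon_k\le m\left(\frac{250\,\ell^2d}{\phi\gamma^2}+\frac1{\sqrt\gamma}\right)\sqrt{\sigma_k}.$$

*(c) For every $K\ge1$ there is a $(2,1/4,1/(16K))$-model in which, on any graph sequence and for every $k\ge1$,*
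$$\varepsilon_k\ge\frac{|\{i:Y_k^i\le K\}|}{16n}\ge\frac{\sigma_k-1/K}{16}.$$

Consider any class of $(B,\phi)$-expanding sequences of degree at most $d$. By (a) and (c), the time-averaged error vanishes uniformly, for all model parameters, if and only if $\bar\sigma_T\to0$ uniformly. The next theorem shows that small cumulative weights obstruct all other algorithms as well.

**Theorem 2.** *There are absolute constants $0<c\le1\le C$ with the following property. Let $H$ be a $\phi$-expander of degree at most $d$. Suppose that $K_{10M}(H)\le K$ for an even integer $M\ge C(d+K)$. Then there is $\beta\in[\frac1{16Kd},\frac12]$ such that, for every algorithm and every $t\ge1$,*
$$\varepsilon_t\ge\frac{1-\beta}2-\frac{C(d+3)^{4t}}M$$
*in some voting model of margin $\beta$ on some blow-up of $H$. This blow-up has communities of size $2M$ and is a $(c\phi/d^2)$-expander.*

The first term is the error of agents who follow their own signs. Combining the two theorems gives our main result.

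**Theorem 3.** *Let $\mathcal H$ be any family of fixed $\phi$-expanders of degree at most $d$. Fix $0<\phi'\le c\phi/d^2$, and let $\mathcal H^*$ consist of all blow-ups of members of $\mathcal H$ that are $\phi'$-expanders. The following are equivalent.*

*(i) $\inf_{H\in\mathcal H}K_k(H)\to\infty$ as $k\to\infty$.*

*(ii) Rule (2) has a network independent transient on $\mathcal H$.*

*(iii) Rule (2) has a network independent transient on $\mathcal H^*$.*

*(iv) For every $\beta_0>0$ there are an algorithm and a time $t$ with $\varepsilon_t\le1/5$ on all graphs of $\mathcal H^*$, in all voting models of margin at least $\beta_0$.*

*Under these conditions the wiring may also change in every round. For each $B$ and $(m,\alpha,\gamma)$, the time-averaged error of (2) tends to zero uniformly over all $(B,\phi')$-expanding sequences of blow-ups that share one $H\in\mathcal H$ and one partition into communities.*

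Both alternatives occur, on graphs that differ only in the direction of some links. Take a complete binary tree of large depth $q$ with two-way edges, and join its leaves by the two-way cubic expander of Lemma 10. Obtain $H_q^\uparrow$ by adding a one-way link from each node to its grandparent, if it has one. Obtain $H_q^\downarrow$ by reversing these added links.

**Corollary 4.** *For all large $q$, both graphs are $(1/20)$-expanders of degree at most $8$.*

*(a) The family $\{H_q^\downarrow\}$ satisfies the conditions of Theorem 3, although $\delta=\inf_{i,k}y_k^i\le72\cdot3^{-q}$.*

*(b) There are constants $\phi_0,\beta_0,c_1>0$ such that, for every large $q$, the following holds for some $N\ge2^q$ and $\beta\in[\beta_0,1/2]$. For every algorithm and every $1\le t\le c_1\log N$,*
$$\varepsilon_t\ge\frac{1-\beta}2-N^{-c_1}$$
*in some voting model of margin $\beta$, on some $N$-agent blow-up of $H_q^\uparrow$ that is a $\phi_0$-expander of degree at most $11$.*

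In part (a), the transient bound of [1], which covers each individual agent, grows at least like $n^3$. In part (b), the order $\log N$ is optimal, because bounded-degree expanders have logarithmic diameter and the agents can forward all their observations.

*Remark 1.* Suppose that in-degree equals out-degree at every node of a fixed graph, as in an undirected graph. The vector with entries $d^i/d\le1$ is then fixed by $A$, so $y_k\ge\mathbf 1/d$ and $\sigma_k\le d/k$. By Theorem 1(b), such expanders have a network independent transient. The failure in Corollary 4(b) is therefore caused by the directions of the links.

## III. Convergence Rate Analysis

Fix $\theta^*\in\Theta^*$ and $\theta\notin\Theta^*$, and define
$$x_k^i=y_k^i\log\frac{\mu_k^i(\theta^*)}{\mu_k^i(\theta)},\qquad \mathcal L_k^i=\log\frac{l^i(S_k^i|\theta^*)}{l^i(S_k^i|\theta)}.$$
Taking logarithms in (2), as in [1, Proposition 2], gives
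$$x_0=0,\qquad x_{k+1}=A_kx_k+\mathcal L_{k+1}.$$
The matrices $A_k$ are column stochastic. Hence $x_k^i$ is a weighted sum of the independent variables $\mathcal L_t^j\in[-\ell,\ell]$. The weights lie in $[0,1]$ and add up to $Y_k^i$, and the weight of $\mathcal L_k^i$ is $1$.

Let $\bar h=\frac1n\sum_i\mathbb E\mathcal L_1^i\ge\gamma$ and $g=\mathbb E\mathcal L_1-\bar h\mathbf 1$. Define
$$u_0=0,\qquad u_{k+1}=A_ku_k+g,\qquad z_k^i=u_k^i/Y_k^i,$$
with $z_0=0$. Then $\mathbf 1'g=0$, and all entries of $g$ and $z_k$ lie in $[-2\ell,2\ell]$. We first reduce the problem to bounding the deterministic bias $z_k$.

**Proposition 5.** *For $k\ge1$,*
$$\frac1n\sum_i\mathbb E\mu_k^i(\theta)\le\frac4{\gamma^2}\left(\frac{\|z_k\|^2}n+\ell^2\sigma_k\right)+\sqrt{\frac{\sigma_k}\gamma}.$$

*Proof.* The variable $x_k^i/Y_k^i$ has mean $\bar h+z_k^i$ and variance at most $\ell^2/Y_k^i$. Markov's inequality for its squared distance from $\bar h$ gives
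$$\mathbb P\big(x_k^i/Y_k^i\le\gamma/2\big)\le\frac4{\gamma^2}\left((z_k^i)^2+\frac{\ell^2}{Y_k^i}\right).$$
Outside this event,
$$\mu_k^i(\theta)\le e^{-x_k^i/y_k^i}\le\exp\left(-\frac{\gamma Y_k^i}{2y_k^i}\right)\le\sqrt{\frac{y_k^i}{\gamma Y_k^i}}.$$
Average over $i$, using Cauchy–Schwarz and $\sum_iy_k^i=n$. ∎

Let $E$ be the edge set of a $\phi$-expander, and let $z$ be a vector with median $\mathrm{med}(z)$. Integrating $\partial U\ge\phi\langle U\rangle$ over the level sets of $z$ gives
$$\phi\sum_i|z^i-\mathrm{med}(z)|\le\sum_{(j,i)\in E}|z^j-z^i|.\tag{3}$$

**Lemma 6.** *In the setting of Theorem 1(a),*
$$\frac1n\sum_{k=1}^T\|z_k\|^2\le\frac{24\,\ell^2d^4B^4}{\phi^2}\sum_{k=1}^T\sigma_k.$$

*Proof.* Let
$$\Phi_k=\sum_iY_k^i(z_k^i)^2,\qquad D_k=\sum_{i,j}[A_k]_{ij}Y_k^j(z_k^j-z_{k+1}^i)^2.$$
Expand the square, using $\mathbf 1'A_k=\mathbf 1'$, $A_ku_k=u_{k+1}-g$ and $A_kY_k=Y_{k+1}-\mathbf 1$. This gives
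$$D_k=\Phi_k-\Phi_{k+1}+2g'z_{k+1}-\|z_{k+1}\|^2 .$$
Since $\Phi_0=D_0=0$, summation yields
$$\sum_{k=1}^T\|z_k\|^2+\sum_{t=1}^{T-1}D_t\le2\sum_{k=1}^Tg'z_k.\tag{4}$$

Let $W_t=\sum_{(j,i)\in E_t}|z_t^j-z_{t+1}^i|$, with loops included. Fix $1\le k\le T-B$, and put $\omega_i=\sum_{t=k}^{k+B-1}|z_t^i-z_{t+1}^i|$. Every non-loop edge $(j,i)\in E_t$ with $k\le t<k+B$ satisfies
$$|z_k^j-z_k^i|\le|z_t^j-z_{t+1}^i|+\omega_j+\omega_i.$$
Each node is an endpoint of at most $2dB$ such edges. Applying (3) to the union graph, and using $\mathbf 1'g=0$, we obtain
$$g'z_k\le2\ell\sum_i|z_k^i-\mathrm{med}(z_k)|\le\frac{4\ell dB}\phi\sum_{t=k}^{k+B-1}W_t.$$
For the at most $B$ remaining values of $k$, use $g'z_k\le4\ell^2n$. With $\kappa=8\ell dB^2/\phi$, the right side of (4) is then at most $8\ell^2nB+\kappa\sum_{t=1}^{T-1}W_t$.

For every real $a$,
$$\kappa|a|\le\frac{Y_t^j}{d_t^j}a^2+\frac{\kappa^2d_t^j}{4Y_t^j}.$$
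Summing over the edges gives $\kappa W_t\le D_t+\kappa^2d^2n\sigma_t/4$. The terms $D_t$ cancel in (4). The claim follows because $\kappa^2d^2/4=16\ell^2d^4B^4/\phi^2$ and $\sigma_1=1$. ∎

**Lemma 7.** *In the setting of Theorem 1(b), $\|z_k\|^2/n\le60\,\ell^2d\sqrt{\sigma_k}/\phi$.*

*Proof.* Drop the index $k$ from $u$, $Y$ and $z$. We have $u-Au=g-A^kg$, a vector of $1$-norm at most $4\ell n$, and $Y-AY=\mathbf 1-y_k$. Therefore
$$\sum_{i,j}A_{ij}Y^j(z^j-z^i)^2=\sum_i\Big(2z^i[u-Au]_i-(z^i)^2[Y-AY]_i\Big)\le20\ell^2n.$$
Let $b=\mathrm{med}(z)$ and $\Delta=\frac1n\sum_i|z^i-b|$. By (3) and Cauchy–Schwarz,
$$\phi n\Delta\le\sqrt{20\ell^2n}\,\sqrt{d^2n\sigma_k}\le5\ell dn\sqrt{\sigma_k}.$$

It remains to show that $b$ is small. Changing the sign of $g$ if necessary, assume $b\ge0$. For $0<a<b$, take the entrywise maximum
$$w=\max_{0\le t\le k}(u_t-aY_t)\ge0,\qquad U=\{i:w^i>0\}.$$
On $U$ we have $w\le g-a\mathbf 1+Aw$. Summing over $U$ gives Hopf's inequality
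$$\sum_{i\in U}(g^i-a)\ge\mathbf 1'w-\mathbf 1'Aw=0.$$
The set $U$ contains $\{i:z^i>a\}$, so $|U|\ge n/2$. Consequently
$$\frac{an}2\le\sum_{i\in U}g^i=-\sum_{i\notin U}g^i\le2\ell\,|\{i:z^i\le a\}|.$$
Integrating over $a\in(0,b)$ gives $b^2\le8\ell\Delta$. Finally, $(z^i)^2\le b^2+4\ell|z^i-b|$, so $\|z\|^2/n\le12\ell\Delta$. ∎

*Proof of Theorem 1.* For (a) and (b), insert Lemmas 6 and 7 into Proposition 5 and sum over $\theta\notin\Theta^*$. In (a) use concavity of the square root, and in (b) use $\sigma_k\le1$.

For (c), use the likelihoods (1) and give every observation mean $p=1/(16K)$. Then $\theta_+$ is optimal, with gap $p\log3\ge p$ per agent. Generate each observation by drawing a fair sign and, independently with probability $p$, overwriting it with $+1$.

The variable $x_k^i/\log3$ is a weighted sum of observations in which one weight equals $1$. Before the overwriting, this sum is at most $-1$ with probability at least $1/4$. If $Y_k^i\le K$, overwriting raises it by at least $1$ with probability at most $2pK=1/8$. So $\mu_k^i(\theta_-)\ge1/2$ with probability at least $1/8$, which proves the first inequality. The second follows from $Y_k^i\ge1$. ∎

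## IV. Analysis of General Algorithms

Let $H$ be a $\phi$-expander of degree at most $d$ on $V$, with $|V|=n$. Let $Q$ be the transition matrix of the walk that moves from $u$ to a uniformly chosen one of its $r_u\ge1$ other out-neighbors. Start one walker at every node. The expected numbers of visits during times $0,\dots,k-1$ form the vector $Z_k=\sum_{t<k}(Q')^t\mathbf 1$.

**Lemma 8.** *Let $Y_k^v$ be the cumulative weight of node $v$ of $H$, or of an agent of $V_v$ in any sequence of blow-ups of $H$ with fixed communities. In both cases $Y_k^v$ is nondecreasing in $k$, and*
$$Y_k^v\le5Z_k^v,\qquad Z_k^v\le2Y_{10k}^v.$$

*Proof.* The matrix $A$ of a blow-up preserves the vectors that are constant on communities. On them it acts as the transpose of the chain that stays at $u$ with probability $4/(r_u+4)$ and otherwise follows $Q$. This action does not depend on the wiring. For $H$ itself the staying probability is $1/(r_u+1)$.

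In both cases, $Y_k^v$ is the expected time that the $n$ lazy walkers spend at $v$ before time $k$. Given a walker's sequence of moves, its holding times have means at most $5$. Before time $k$ it occupies at most the first $k$ positions of that sequence, which gives the first inequality. By Markov's inequality, it reaches each of these positions before time $10k$ with probability at least $1/2$, which gives the second. ∎

From now until the end of the proof of Theorem 2, assume the hypotheses of that theorem. Let
$$F=\{u\in V:Y_{10M}^u\le K\},$$
where $Y$ refers to $H$. Then $|F|\ge n/2$, and $Z_M\le2K$ on $F$. Let $\tau\ge0$ be the first time at which the $Q$-walk is in $F$, and put
$$\psi_u=\frac1M\,\mathbb E_u\min(\tau,M)\in[0,1].$$

**Lemma 9.** *We have $\psi=0$ on $F$ and $0\le\psi-Q\psi\le1/M$ outside $F$. Moreover, $\sum_u\psi_u\ge n/(4Kd)$.*

*Proof.* The first claim is immediate. For $u\notin F$ we have $[Q\psi]_u=\mathbb E_u\min(\tau-1,M)/M$, which gives the second.

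Let $p_t(u)=\mathbb P_u(\tau\ge t)$, so that $\psi=\frac1M\sum_{t=1}^Mp_t$. Classify the $n$ walkers by their last visit to $F$, if any, during times $0,\dots,t-1$:
$$n=\sum_up_t(u)+\sum_{s=0}^{t-1}\sum_{u\in F}[(Q')^s\mathbf 1]_u\,[Qp_{t-1-s}]_u.$$
Average over $t=1,\dots,M$. The column sums of $Q$ are at most $d-1$, and we may assume $M\ge4K$. Hence
$$n\le\sum_u\psi_u+2K\sum_u\Big([Q\psi]_u+\frac1M\Big)\le2Kd\sum_u\psi_u+\frac n2.\qquad∎$$

**Lemma 10.** *For every sufficiently large even $\nu$ there is a simple undirected cubic graph on $\nu$ vertices with two properties. Every set $U$ has at least $\langle U\rangle/10$ boundary edges. For every $t\ge1$, only $O(8^t)$ vertices have a cycle in their ball of radius $t$.*

*Proof.* A uniformly random simple cubic graph has the first property with probability tending to one [17]. It is distributed as the random pairing model conditioned on being simple, an event whose probability tends to $e^{-2}$ [18].

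Exposing a ball of radius $t$ in the pairing model takes $O(2^t)$ pairings. If $4^t\le\nu$, each pairing closes a cycle with probability $O(2^t/\nu)$. So the number $X_t$ of exceptional vertices has mean $O(4^t)$, and this is trivial when $4^t>\nu$. Thus $\sum_t8^{-t}X_t$ has mean $O(1)$, also after conditioning. Markov's inequality completes the proof. ∎

### A. A Network That Hides Its Majority

Put $a_u=2\lceil M\psi_u/8\rceil$. Divide community $V_u$ into a *class* $(u,+)$ of $M+a_u$ agents with sign $+$ and a class $(u,-)$ of $M-a_u$ agents with sign $-$. All class sizes are even and lie in $[M/2,3M/2]$. By Lemma 9, the margin is
$$\beta=\frac1{nM}\sum_ua_u\in\Big[\frac1{16Kd},\frac12\Big].$$
Place a fixed graph from Lemma 10 on each class.

The links leaving each community $V_u$ are drawn independently, as follows. Give each agent of $V_u$ exactly $r_u$ *ports*. Each agent of each of the $r_u$ out-neighboring communities makes one *request* to $V_u$. There are $2Mr_u$ ports and as many requests. A port initially carries the sign of its owner.

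- **If $u\in F$,** a uniformly random half of each requesting class requests $+$, and the other half requests $-$. Since $a_u=0$, ports and requests of each sign are equal in number.
- **If $u\notin F$,** each agent requests its own sign. The $+$ ports exceed the $+$ requests by $r_u(a_u-[Qa]_u)$. By Lemma 9 this is at most $3r_u$ in absolute value. Restore equality by changing the signs of a fixed set of at most $3r_u$ ports, which we call *defective*.

For each sign, match the requests to the ports uniformly at random. Link the owner of each port to the requesting agent. The resulting graph $G$ is always a blow-up of $H$.

**Lemma 11.** *Every realization of $G$ is a $(c\phi/d^2)$-expander, for an absolute constant $c>0$.*

*Proof.* For each non-loop edge $(u,v)$ of $H$, call the ordered pair of classes $((u,s),(v,s'))$ *heavy* if $s=s'$ or $u\in F$. A heavy pair carries at least $M/4$ links. For $u\in F$ this holds by construction. For $u\notin F$ there are at least $M/2-3d\ge M/4$ links.

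First let $U$ be a union of classes, and let $W_\pm=\{u:(u,\pm)\subseteq U\}$. Let $J$ count the heavy pairs leaving $U$. Let $w\le n$ be the smaller of the numbers of classes inside and outside $U$. Expansion of $H$ gives
$$J\ge\phi\big(\langle W_+\rangle+\langle W_-\rangle\big).$$
If $|W_+|$ and $|W_-|$ are both at most $n/2$, or both at least $n/2$, this says that $J\ge\phi w$.

Otherwise, suppose that $|W_+|>n/2>|W_-|$; the opposite case is symmetric. The set $F\cap W_+$ has at least $n/2-\langle W_+\rangle$ nodes, and at most $d\langle W_-\rangle$ of them have an out-neighbor in $W_-$. Each remaining node $u$ gives a heavy pair $((u,+),(v,-))$ leaving $U$. Hence $J\ge n/2-dJ/\phi$, and so $J\ge\phi n/(4d)$.

Since $\langle U\rangle\le2Mw$, in all cases
$$\partial U\ge\frac{JM}4\ge\frac\phi{32d}\langle U\rangle.$$

Now let $U$ be arbitrary. Let $\hat U$ be the union of the classes in which $U$ holds a majority, and let $\Lambda=|U\triangle\hat U|$. The cubic graphs give $\Lambda\le10\,\partial U$. Also $\partial\hat U\le\partial U+(d+3)\Lambda$. Therefore
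$$\langle U\rangle\le\langle\hat U\rangle+\Lambda\le\frac{32d}\phi\big(\partial U+(d+3)\Lambda\big)+\Lambda=O(d^2/\phi)\,\partial U.\qquad∎$$

The *$t$-view* of an agent is a graph rooted at that agent. It consists of all agents that can reach the root in at most $t$ steps, together with the links into those that can do so in fewer than $t$ steps. Agents are labeled by community and sign, and views are taken up to isomorphism.

We compare views with a random tree of depth $t$, whose law we denote by $T_{v,s}$. Its root has label $(v,s)$. A vertex at depth less than $t$ with label $(w,s')$ has the following children:

- three children labeled $(w,s')$, or two if its parent also belongs to community $w$;
- one child in community $u$ for each in-neighbor $u\ne w$ of $w$, whose sign is $s'$ if $u\notin F$ and a fresh fair sign if $u\in F$.

Links point from child to parent. Inside a community they also point back, unless the child has depth $t$. Reversing all signs turns $T_{v,s}$ into $T_{v,-s}$.

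**Lemma 12.** *The $t$-view in $G$ of a uniformly random agent of class $(v,s)$ is within total variation distance $\zeta=O((d+3)^{4t}/M)$ of $T_{v,s}$.*

*Proof.* A view has at most $R=(d+3)^t$ agents. We may assume $R\le M/4$, since the claim is otherwise trivial. Explore the view breadth first, exposing requests and their matched ports as they are needed. Call the root, and every agent reached through a port, an *entry*. Declare failure if any of the following occurs:

- a defective port is used;
- an entry has a cycle in its ball of radius $t$ in its cubic graph;
- an entry is within distance $2t$ of an earlier entry in the same cubic graph.

The root causes failure with probability $O(8^t/M)$. Given the past and the sign of a request to $V_u$, its port is uniform among the unused ports of that sign. There are at least $r_uM/2-R\ge r_uM/4$ of these. At most $r_u(3+O(8^t)+3\cdot4^tR)$ of them cause failure. Each step therefore fails with probability $O(8^tR/M)$.

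For $u\in F$, the signs of the requests are sampled without replacement from balanced collections of size at least $M/2$. The exposed matches give no further information about unexposed requests, because the total number of requests of each sign is fixed. Each new sign thus has conditional probability within $2R/M$ of $1/2$. It can be coupled with a fresh fair sign at that cost.

If no failure occurs and all these couplings succeed, the explored agents are distinct and every port owner has the requested sign. The view is then the tree described above. The total exceptional probability is $O(8^tR^2/M)=O((d+3)^{4t}/M)$. ∎

### B. Proofs of the Main Results

*Proof of Theorem 2.* Consider two voting models on $G$, one with the signs constructed above and one with all signs reversed. Both have margin $\beta$, and their optimal hypotheses are $\theta_+$ and $\theta_-$ respectively. Assign identifiers by a uniformly random permutation, and select an agent uniformly at random.

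This agent's belief at time $t$ is determined by its $t$-view and by the identifiers, coins and observations of the agents in the view. Out-degrees are determined by communities. Hence the conditional law of the belief, given the labeled view, is the same in both models.

By Lemma 12, the laws of the view in the two models are within $\zeta$ of
$$P_\pm=\frac1n\sum_v\sum_{s=\pm1}\frac{1\pm sa_v/M}2\,T_{v,s}.$$
The total variation distance between $P_+$ and $P_-$ is $\sum_va_v/(nM)=\beta$. Therefore
$$\mathbb E_+\mu_t(\theta_-)+\mathbb E_-\mu_t(\theta_+)\ge1-\beta-2\zeta.$$
So some choice of wiring, identifiers and model has $\varepsilon_t\ge(1-\beta)/2-\zeta$. Lemma 11 gives its expansion. ∎

*Proof of Theorem 3.* Assume (i), and let $H\in\mathcal H$. At least half of its nodes have $Y_k^i\ge K_k(H)$. By expansion, the number of nodes not yet reachable from these shrinks by a factor of $1-\phi/d$ or less with each step. Moreover, $Y_{t+1}^i\ge Y_t^j/d$ for every edge $(j,i)$, loops included. Thus, for every integer $r\ge0$ and all $k'\ge k+r$,
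$$\sigma_{k'}(H)\le\frac{d^r}{K_k(H)}+\Big(1-\frac\phi d\Big)^r.$$
Choosing first $r$ and then $k$ large shows that $\sigma_k\to0$ uniformly on $\mathcal H$.

By Lemma 8, any sequence of blow-ups of $H$ with fixed communities has $\sigma_{k'}\le10\,\sigma_k(H)$ for $k'\ge10k$. Blow-ups have degree at most $d+3$. Theorem 1(b) now gives (ii) and (iii), and Theorem 1(a) gives the final assertion. Clearly (iii) implies (iv).

Now suppose that (i) fails. Since $K_k(H)$ is nondecreasing in $k$, there is a $K$ such that, for every $k$, some $H\in\mathcal H$ has $K_k(H)\le K$. On that graph Theorem 1(c) gives $\varepsilon_k\ge1/32$, so (ii) fails. Next take $\beta_0=1/(16Kd)$. Given an algorithm and a time $t$, apply Theorem 2 with $M$ so large that $C(d+3)^{4t}/M<1/20$. This gives $\varepsilon_t>1/5$ on a member of $\mathcal H^*$, so (iv) fails. ∎

*Proof of Corollary 4.* The degree bounds follow by inspection. We prove expansion using only the two-way links. For a set $U$, let $\rho_v$ be the fraction of the leaves below $v$ that lie in $U$. Then $|1_U(v)-\rho_v|$ is at most the expected number of cut edges on a random descending path from $v$. Summed over $v$, each tree edge receives weight at most $\sum_{j\ge1}2^{-j}=1$.

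Let $b\in\{0,1\}$ be the majority value of $1_U$ on the leaves. Each leaf has total weight at most $2$ in the averages $\rho_v$. So $\sum_v|\rho_v-b|$ is at most twice the number of minority leaves, and hence at most $20$ times the number of cut edges of the cubic graph. It follows that
$$\langle U\rangle\le\sum_v|1_U(v)-b|\le20\,\partial U.$$

(a) In $H_q^\downarrow$, the height of the $Q$-walk has drift $1/4$ at a leaf and at most $-1/3$ elsewhere. A uniformly chosen node has mean height less than $1$. Let $p$ be the expected number of times before $k$ at which a walk from such a node is at a leaf. Then
$$0\le1+\frac p4-\frac{k-p}3,\qquad\text{so}\qquad p\ge\frac{4k-12}7.$$
The vector $Z_k$ is constant on levels, so it is at least $p$ at every leaf. The leaves are more than half of the nodes. Lemma 8 therefore gives $K_{10k}\ge(2k-6)/7$, and (i) holds.

To bound $\delta$, let $\pi_j$ be the mass of level $j$ under the stationary law of $A$. For $2\le j<q$, the upward flow from level $j$ is $\pi_j/8$, and the downward flow across the same cut is at least $6\pi_{j+1}/8$. Hence $\pi_q\le6^{2-q}$. The weight of the root converges to $n\pi_q\le72\cdot3^{-q}$.

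(b) In $H_q^\uparrow$, let $\chi_v=(4/5)^{\mathrm{height}(v)}$ and $\eta=(4/5)^{q-2}$. The ratio $[Q\chi]_v/\chi_v$ equals $0.888$ at the leaves and $0.985$ at heights $1,\dots,q-2$. On the top two levels, $[Q\chi]_v\le\eta$. Thus $Q\chi\le0.985\chi+\eta\mathbf 1$. Iterating, we get for $k\le1/\eta$ that
$$\chi'Z_k=\sum_{t<k}\mathbf 1'Q^t\chi\le n(67+67k\eta)\le134n.$$
More than $3n/4$ nodes have height at most $1$, and fewer than $n/4$ of these can have $Z_k^v>670$. By Lemma 8, $K_k\le3350$ for all $k\le1/\eta$.

Apply Theorem 2 with $K=3350$, taking $M$ to be the largest even integer not exceeding $1/(10\eta)$. The number of agents is $N=2M(2^{q+1}-1)$, so $M$ is at least a fixed positive power of $N$. A sufficiently small $c_1$ gives the claim. ∎

## V. Conclusions and Future Work

On fixed bounded-degree expanders, the transient of Push-Sum learning, averaged over the agents, is network independent exactly when the cumulative weight of the median agent diverges uniformly. When it does not, there are expanding community networks in which opposite majorities produce nearly the same local views, given an agent's own sign. On these networks no other algorithm can have a network independent transient. The proof reveals the signs to the agents for free, so the lower bound also covers noiseless majority computation and averaging of $\pm1$ inputs.

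Three questions remain open. Theorem 3 lets the wiring vary but keeps the community pattern fixed. If the pattern varies too, an algorithm may ignore unfavorable rounds, and we do not know the criterion for general algorithms. Our construction adds three two-way links per agent, and one would like a converse for lifts that preserve all degrees. Finally, the equivalence concerns boundedness of the transient. In Theorem 2, $t$ rounds of a general algorithm correspond to a Push-Sum horizon exponential in $t$, and we do not know whether a rule with comparably short messages can avoid this loss.
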